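\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hinf}{\mathcal{H}_\infty}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Optimal model reduction and Kolmogorov widths for\\ multiport linear magneto-quasistatic field problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the best $\Hinf$ approximation of linear magneto-quasistatic systems with any number $m$ of ports by real, stable, linear time-invariant systems of order at most $\ell$. We prove that the optimal error is exactly half the squared Kolmogorov $\ell$-width of the field trajectories, taken over spatial subspaces in a parabolic energy norm. Moreover, the optimum is attained by a passive, reciprocal model of RL type. Both statements hold for finite element models and for the field problem itself. For finite element models, we further show that one convex program meets any prescribed tolerance with an RL model of order at most $2\ell+m$, where $\ell$ is the least order of any model meeting it. Finding this least order is NP-hard for general matrices with the same symmetry and definiteness properties, if $m$ is part of the input.
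\end{abstract}

\section{Introduction}

Transformers, sensors and other eddy current devices enter circuit simulation through small surrogate models. These are obtained either by projecting the field equations onto a few field patterns or by fitting a rational function to the terminal behaviour. Projection retains the physical structure. Fitting has all linear systems of a given order at its disposal, but passivity must then be imposed separately \cite{CPS}. One would therefore like to know how small the error can be at a given order, and how much accuracy the physical structure costs.

In this paper, we answer these questions for linear magneto-quasistatic (MQS) systems. Kerler-Back and Stykel \cite{KS} showed that 3D finite element models of such systems have the symmetric structure of RC circuit equations \cite{RS}, and that balanced truncation preserves their passivity. Its error is at most twice the sum of the neglected Hankel singular values, with equality for one port \cite{LST}; for lower bounds with several ports, see \cite{OR}. This error can be far from the optimal error $\eps_\ell$ at order $\ell$. For general systems, $\eps_\ell$ is described by two Lyapunov inequalities whose solutions are coupled by a rank condition \cite{Gri,KB}, and its computation is NP-hard \cite{GH}. That description says nothing about the passivity of an optimal model or about its relation to the field.

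Our main result is the identity
\[
\eps_\ell=\tfrac12\, d_\ell^{\,2},
\]
where the width $d_\ell$ measures how well the field trajectories can be followed with $\ell$ fixed spatial patterns. It holds for every order and every number of ports, and $\eps_\ell$ is attained by a network of resistors, inductors and ideal transformers. Thus, passivity and reciprocity cost no accuracy. For finite element models, Galerkin projection costs at most a factor of two. Bounds for the output error by a squared field error are standard in reduced basis methods \cite{RHP}. The new direction is the converse: an accurate terminal model of order $\ell$, however it was obtained, forces the field to be nearly $\ell$-dimensional. The closest earlier statement is due to Unger and Gugercin \cite{UG}, who identified the widths of the Hankel operator with the Hankel singular values. These give only a lower bound for $\eps_\ell$, which may be too small by an arbitrary factor.

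The proof merges the two Lyapunov inequalities into one by a shifted harmonic mean that preserves the rank condition. Matrix harmonic means go back to \cite{AD}, and solutions of matrix inequalities were symmetrized in \cite{TG,Wil72} for systems that are themselves symmetric. Here, the reduced model is arbitrary, so the error system has no symmetry. The single inequality also leads to a convex reduction method whose order is within a factor of two of the minimum, up to an additive $m$, at the same tolerance. Finally, we show that the exact minimum is NP-hard to compute in the underlying class of matrices when $m$ is unrestricted.

\section{Model Problem}

On a bounded Lipschitz domain $\Omega\subset\R^3$, we consider the MQS system
\begin{equation}\label{eq:pde}
\sigma\,\frac{\partial\mathbf A}{\partial t}+\nabla\times\nu\,\nabla\times\mathbf A=\chi\,\iota,
\qquad
\frac{d}{dt}\int_\Omega\chi^T\mathbf A\,{\rm d}\xi+R\,\iota=u,
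\end{equation}
where the vector potential $\mathbf A$ has zero tangential trace and starts from rest. The conductivity $\sigma\ge0$ and the reluctivity $\nu\ge\nu_0>0$ are bounded and measurable. The winding function has the form $\chi=\nabla\times\psi$ with $\chi,\psi\in L_2(\Omega)^{3\times m}$, and $R\in\R^{m\times m}$ is symmetric and positive definite. The input is the voltage $u$, and the output is the current $y=\iota$.

\subsection{FEM Model}

Discretization by edge elements and elimination of $\iota$ lead to
\begin{equation}\label{eq:fem}
E\dot a+Ka=Bu,\qquad y=-B^T\dot a+R^{-1}u
\end{equation}
with $a(t)\in\R^{n_e}$, $E=M+XR^{-1}X^T$, $K=C^TM_\nu C$ and $B=XR^{-1}$. Here, $M\ge0$, $M_\nu>0$ and $\im X\subseteq\im C^T$, see \cite{KS}. Matrix inequalities are always meant in the semidefinite sense. The only properties of \eqref{eq:fem} that we use are
\begin{equation}\label{eq:ass}
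E\ge0,\qquad K\ge0,\qquad \im B\subseteq\im E\cap\im K,\qquad D:=R^{-1}-B^TE^+B\ge0.
\end{equation}
They follow from $BRB^T\le E$ and $\im K=\im C^T$. The pencil $sE+K$ may be singular.

Two semidefinite matrices can be diagonalized by a common congruence. Hence, there is a nonsingular matrix $W$ such that
\[
W^TEW=\diag(A^{-1},I,0,0),\quad W^TKW=\diag(I_n,0,I,0),\quad B^TW=[F^TA^{-1},0,0,0]
\]
with $A=A^T>0$ and $F\in\R^{n\times m}$. We write $W_1$ for the first $n$ columns of $W$. The first block $x$ of $W^{-1}a$ satisfies
\begin{equation}\label{eq:std}
\dot x+Ax=Fu,\qquad y=F^Tx+Du,
\end{equation}
and the transfer function is $H(s)=D+F^T(sI+A)^{-1}F$. Conversely, every pair $(A,F)$ with $A>0$ arises in this way from matrices satisfying \eqref{eq:ass}.

\subsection{Three Measures of Reducibility}

Fix an integer $\ell\ge0$. The \emph{optimal error} is
\[
\eps_\ell=\inf_G\|H-G\|_{\Hinf},
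\]
where $G$ ranges over all real, proper, asymptotically stable rational $m\times m$ matrices of McMillan degree at most $\ell$. We call $G$ an \emph{RL model} of order $r$ if
\[
G(s)=\tilde D+\tilde B^T(s\tilde E+\tilde K)^{-1}\tilde B
\]
with real symmetric $\tilde D\ge0$ and real symmetric $r\times r$ matrices $\tilde E,\tilde K>0$. Such models are the relaxation systems of \cite{Wil72}. They are asymptotically stable, passive and reciprocal, and they are admittances of networks of resistors, inductors and ideal transformers.

The second quantity concerns the field. For a subspace $\cV$, let $H^1_0(\cV)$ consist of all $v\in H^1(0,\infty;\cV)$ with $v(0)=0$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $L_2(0,\infty)$-norm of a function or the spectral norm of a matrix. We also set $\|p\|_A^2=\int_0^\infty p^TAp\,{\rm d}t$. The \emph{Kolmogorov width of the trajectories} is
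\begin{equation}\label{eq:width}
d_\ell=\inf_{\dim\cV\le\ell}\ \sup_{\|u\|\le1}\ \inf\bigl\{\|w\| : E\dot v+Kv=Bu+E^{1/2}w,\ v\in H^1_0(\cV)\bigr\}.
\end{equation}
Physically, $\|w\|^2$ is the Joule loss of the additional currents that confine the field to $\cV$. After transformation by $W$, the last three blocks of $v$ only add constraints or nonnegative costs, which disappear if these blocks are set to zero. Therefore, $d_\ell$ is the infimum, over $\cV\subseteq\R^n$ with $\dim\cV\le\ell$, of
\begin{equation}\label{eq:dV}
d(\cV)=\sup_{\|u\|\le1}\ \inf_{v\in H^1_0(\cV)}\|Fu-\dot v-Av\|_{A^{-1}}.
\end{equation}
Every $e\in H^1_0(\R^n)$ satisfies $\int_0^\infty e^T\dot e\,{\rm d}t=0$, and so
\begin{equation}\label{eq:norm}
\|\dot e+Ae\|_{A^{-1}}^2=\|e\|_A^2+\|\dot e\|_{A^{-1}}^2.
\end{equation}
Taking $e=x-v$, we see that $d(\cV)$ is the largest distance, in the parabolic energy norm \eqref{eq:norm}, from a trajectory of \eqref{eq:std} with $x(0)=0$ and $\|u\|\le1$ to the $\cV$-valued functions.

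The third quantity is algebraic. Let $\gamma_\ell$ be the infimum of all $\gamma>0$ for which
\begin{equation}\label{eq:lmi}
AZ+ZA+2\gamma A\ge FF^T,\qquad Z\ge0,
\end{equation}
has a real solution of rank at most $\ell$. One may equally use $EZK+KZE+2\gamma E\ge BB^T$ with $Z\ge0$, which requires no regularization of \eqref{eq:fem}. Indeed, the leading block of $W^{-1}ZW^{-T}$ then solves \eqref{eq:lmi}, and a solution $Z$ of \eqref{eq:lmi} yields the solution $W_1ZW_1^T$.

\section{Properties of Optimal Reduced Models}

In this section, we prove that $\eps_\ell$, $\frac12d_\ell^2$ and $\gamma_\ell$ coincide. We then treat Galerkin projection and the field problem \eqref{eq:pde}.

\subsection{Passivity}

We first turn a solution of \eqref{eq:lmi} into an RL model. The formula is what Glover's construction \cite{Glo} gives for the generalized Gramian $Z+\gamma I$. We verify it directly.

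\begin{lemma}\label{lem:model}
Let $Z=VV^T$ solve \eqref{eq:lmi} with $\gamma>0$, where $V$ has full column rank. Then the RL model
\begin{equation}\label{eq:rom}
G(s)=D+\gamma I+F^TV\bigl(s(V^TV+2\gamma I)+V^TAV\bigr)^{-1}V^TF
\end{equation}
satisfies $\|H-G\|_{\Hinf}\le\gamma$.
\end{lemma}

\begin{proof}
Fix $s\in i\R$ and $u\in\mathbb C^m$. Put $T=sI+A$ and $x=T^{-1}Fu$. Let $z$ solve $(V^TTV+2\gamma sI)z=V^TFu$, and let $e=x-Vz$. Then
\[
V^TTe=2\gamma s\,z,\qquad Te=Fu-TVz,\qquad (H(s)-G(s))u=F^Te-\gamma u.
\]
Since $s$ is imaginary, \eqref{eq:lmi} means that $T^*(Z+\gamma I)+(Z+\gamma I)T\ge FF^T$. Using $T-2sI=T^*$, we obtain
\begin{align*}
|F^Te|^2\le 2\re e^*(Z+\gamma I)Te
&=2\gamma\re\bigl(2s\,e^*Vz+e^*Fu-e^*TVz\bigr)\\
&=2\gamma\re\bigl(e^*Fu-e^*T^*Vz\bigr).
\end{align*}
The number $e^*T^*Vz=2\gamma\bar s|z|^2$ is imaginary. Thus, $|F^Te|^2\le2\gamma\re e^*Fu$, which is equivalent to $|F^Te-\gamma u|\le\gamma|u|$.
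\end{proof}

The next lemma is the key step. It extracts a solution of \eqref{eq:lmi} from an arbitrary reduced model without increasing the order or the tolerance.

\begin{lemma}\label{lem:sym}
Let $G$ be real, proper and asymptotically stable with McMillan degree $r$, and let $\|H-G\|_{\Hinf}<\gamma$. Then \eqref{eq:lmi} has a solution of rank at most $r$.
\end{lemma}

\begin{proof}
Let $(\tilde A,\tilde B,\tilde C,\tilde D)$ be a minimal realization of $G$. The error $H-G$ is realized by
\[
A_e=\begin{bmatrix}-A&0\\0&\tilde A\end{bmatrix},\quad
B_e=\begin{bmatrix}F\\ \tilde B\end{bmatrix},\quad
C_e=[F^T,\,-\tilde C],\quad D_e=D-\tilde D .
\]
Since $A_e$ is Hurwitz and the error norm is less than $\gamma$, the strict bounded real lemma \cite{GA} provides a real symmetric $S>0$ with
\[
\begin{bmatrix}A_e^TS+SA_e&SB_e&C_e^T\\ B_e^TS&-\gamma I&D_e^T\\ C_e&D_e&-\gamma I\end{bmatrix}<0 .
\]
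Taking Schur complements in two principal submatrices gives
\[
A_e^TS+SA_e+\gamma^{-1}C_e^TC_e<0,\qquad A_eS^{-1}+S^{-1}A_e^T+\gamma^{-1}B_eB_e^T<0 .
\]
Hence, the positive definite $n\times n$ matrices $Q_1=\gamma S_{11}$ and $Q_2=\gamma(S^{-1})_{11}$ satisfy
\begin{equation}\label{eq:two}
AQ_j+Q_jA\ge FF^T,\qquad Q_1-\gamma^2Q_2^{-1}=\gamma S_{12}S_{22}^{-1}S_{12}^T .
\end{equation}
The last matrix is positive semidefinite and has rank at most $r$. These are the known conditions of \cite{Gri,KB}.

Now set $N=A+\frac1{2\gamma}FF^T$ and
\[
Y_j=2\gamma(Q_j+\gamma I)^{-1},\qquad Y=\tfrac12(Y_1+Y_2)>0 .
\]
By \eqref{eq:two}, we have $AY_j^{-1}+Y_j^{-1}A\ge N$, that is, $AY_j+Y_jA\ge Y_jNY_j$. Averaging yields
\[
AY+YA\ge YNY+\tfrac14(Y_1-Y_2)N(Y_1-Y_2)\ge YNY .
\]
Thus, $AY^{-1}+Y^{-1}A\ge N$, and $Z=2\gamma(Y^{-1}-I)$ satisfies $AZ+ZA+2\gamma A\ge FF^T$. Finally, the identity $I-\gamma(Q_2+\gamma I)^{-1}=\gamma(\gamma^2Q_2^{-1}+\gamma I)^{-1}$ shows that
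\[
I-Y=\gamma\bigl((\gamma^2Q_2^{-1}+\gamma I)^{-1}-(Q_1+\gamma I)^{-1}\bigr).
\]
Inversion of positive definite matrices reverses their order and preserves the rank of their difference. By \eqref{eq:two}, the matrix $I-Y$, and with it $Z$, is therefore positive semidefinite of rank at most $r$.
\end{proof}

Both lemmas are constructive. They convert any stable model with error below $\gamma$ into an RL model with no more states and with error at most $\gamma$.

\subsection{Kolmogorov Width}

We next relate \eqref{eq:lmi} to the field, one subspace at a time. The second half of the proof is a storage function argument in the manner of \cite{Wil71}.

\begin{lemma}\label{lem:width}
Let $\cV\subseteq\R^n$ be a subspace and let $\gamma>0$. If \eqref{eq:lmi} has a solution with $\im Z\subseteq\cV$, then $d(\cV)^2\le2\gamma$. Conversely, if $d(\cV)^2<2\gamma$, then such a solution exists.
\end{lemma}

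\begin{proof}
Let the columns of $U$ be an orthonormal basis of $\cV$. By \eqref{eq:norm}, the functions $\dot v+Av$ with $v\in H^1_0(\cV)$ form a closed subspace of $L_2$. Hence, the infimum in \eqref{eq:dV} is attained by orthogonal projection, and the minimizer $v_u$ satisfies $\|v_u\|_A\le\|Fu\|_{A^{-1}}$. In particular, $\|v_u\|\le c\|u\|$ with a constant $c$ independent of $u$.

Assume first that $Z=UZ_1U^T$ solves \eqref{eq:lmi}, and put $p=A^{-1}(Fu-\dot v_u-Av_u)$. Orthogonality gives
\[
\int_0^\infty p^T(\dot\phi+A\phi)\,{\rm d}t=0\qquad\text{for all }\phi\in H^1_0(\cV).
\]
It follows that $q=U^Tp$ belongs to $H^1$ with $\dot q=U^TAp$, and that $\|p\|_A^2=\int_0^\infty p^TFu\,{\rm d}t$. From \eqref{eq:lmi}, we get
\[
\|F^Tp\|^2\le2\int_0^\infty q^TZ_1\dot q\,{\rm d}t+2\gamma\|p\|_A^2
=-q(0)^TZ_1q(0)+2\gamma\|p\|_A^2\le2\gamma\|p\|_A^2 .
\]
Therefore, $\|p\|_A^2\le\sqrt{2\gamma}\,\|p\|_A\|u\|$. Since $\|p\|_A$ is the minimal residual in \eqref{eq:dV}, we conclude that $d(\cV)^2\le2\gamma$.

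Conversely, let $d(\cV)^2<2\gamma$. Consider the space $\mathcal P$ of all $p\in L_2(0,\infty;\R^n)$ with $U^Tp\in H^1$, and put $z_p=\frac{d}{dt}(U^Tp)-U^TAp$. Integration by parts gives
\[
\int_0^\infty p^TFu\,{\rm d}t=\int_0^\infty p^T(Fu-\dot v_u-Av_u)\,{\rm d}t-\int_0^\infty z_p^TU^Tv_u\,{\rm d}t .
\]
The choice $u=F^Tp$ shows that $\|F^Tp\|\le d(\cV)\|p\|_A+c\|z_p\|$. By Young's inequality, there is $\mu>0$ such that
\[
J(p):=2\gamma\|p\|_A^2-\|F^Tp\|^2+\mu\|z_p\|^2\ge0\qquad\text{for all }p\in\mathcal P .
\]
Define $\Phi(q)=\inf\{J(p):p\in\mathcal P,\ (U^Tp)(0)=q\}$. This is the squared quotient seminorm of the semi-inner product space $(\mathcal P,J)$ under a surjective linear map. Hence, $\Phi(q)=q^TZ_1q$ for some $Z_1\ge0$.

Given $\eta\in\R^n$ and $\tau>0$, take $p(t)=e^{At}\eta$ on $[0,\tau]$, so that $z_p=0$ there. This function can be continued by the time shift of any element of $\mathcal P$ whose component $U^Tp$ starts at $U^Te^{A\tau}\eta$. Taking the infimum over the continuations gives
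\[
\Phi(U^T\eta)\le\int_0^\tau p^T(2\gamma A-FF^T)p\,{\rm d}t+\Phi(U^Te^{A\tau}\eta).
\]
Equality holds at $\tau=0$. Differentiating there, we obtain $\eta^T(2\gamma A-FF^T+AZ+ZA)\eta\ge0$ with $Z=UZ_1U^T$. Since $\eta$ was arbitrary, $Z$ solves \eqref{eq:lmi}.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{th:main}
Let system \eqref{eq:fem} satisfy \eqref{eq:ass}. For every number of ports and every $\ell\ge0$,
\[
\eps_\ell=\tfrac12\,d_\ell^{\,2}=\gamma_\ell .
\]
Moreover, there is an RL model $G$ of order at most $\ell$ with $\|H-G\|_{\Hinf}=\eps_\ell$.
\end{theorem}

\begin{proof}
Lemmas~\ref{lem:model} and~\ref{lem:sym} give $\eps_\ell=\gamma_\ell$, and Lemma~\ref{lem:width} gives $d_\ell^2=2\gamma_\ell$. Lemma~\ref{lem:model} also provides RL models $G_k$ of order at most $\ell$ whose errors tend to $\eps_\ell$. By diagonalization, they have the form
\[
G_k(s)=D_k+\sum_{j=1}^{\ell}\frac{\theta_{kj}}{s+\theta_{kj}}\,g_{kj}g_{kj}^T,\qquad D_k\ge0,\quad\theta_{kj}>0,\quad g_{kj}\in\R^m .
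\]
The matrices $G_k(0)$ are bounded, and hence so are $D_k$ and $g_{kj}$. Along a subsequence, $D_k$ and $g_{kj}$ converge and $\theta_{kj}\to\theta_j\in[0,\infty]$. For $s\in i\R\setminus\{0\}$, a term with $\theta_j=0$ tends to zero, and a term with $\theta_j=\infty$ tends to a constant positive semidefinite matrix. The pointwise limit is thus an RL model of order at most $\ell$. Its error is at most $\eps_\ell$ for $s\ne0$ and, by continuity, also for $s=0$.
\end{proof}

\subsection{Galerkin Projection}

One may require in addition that the reduced model be a Galerkin discretization of the original equations. The following theorem bounds the price of this requirement. Its proof combines Theorem~\ref{th:main} with the one-step estimate of balanced truncation \cite{Enns,Glo}, applied to $Z+\gamma I$.

\begin{theorem}\label{th:gal}
Let \eqref{eq:ass} hold and let $\gamma>\eps_\ell$. Then there is a matrix $\mathbf V$ with at most $\ell$ columns such that system \eqref{eq:fem} with $E$, $K$, $B$ replaced by $\mathbf V^TE\mathbf V$, $\mathbf V^TK\mathbf V$, $\mathbf V^TB$ has $\Hinf$-error at most $2\gamma$.
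\end{theorem}

\begin{proof}
Take a solution $Z=VV^T$ of \eqref{eq:lmi}, where $V$ has at most $\ell$ columns and full column rank, and set $\mathbf V=W_1V$. For $s\in i\R\setminus\{0\}$, put $T=A^{-1}+s^{-1}I$, $b=A^{-1}F$ and $Q=Z+\gamma I$. Multiplying \eqref{eq:lmi} on both sides by $A^{-1}$ gives
\[
T^*Q+QT=TQ+QT^*\ge bb^T .
\]
Let $x=T^{-1}bu$ and $\tilde x=V(V^TTV)^{-1}V^Tbu$. The output error is $-b^T(x-\tilde x)$. The residual $\rho=T(x-\tilde x)$ satisfies $V^T\rho=0$, and hence $Q\rho=\gamma\rho$. Put $\kappa=\re x^*\rho$. Testing the above inequality with $x-\tilde x$ and with $g=Q^{-1}(x+\tilde x)$, we find
\[
|b^T(x-\tilde x)|^2\le2\gamma\kappa,\qquad
|b^Tg|^2\le2\re g^*(2bu-\rho)=4\re g^*bu-2\kappa/\gamma .
\]
The second inequality implies $\kappa\le2\gamma|u|^2$. The first then gives $|b^T(x-\tilde x)|\le2\gamma|u|$.
\end{proof}

The factor two cannot be lowered in general. For $\ell=0$, the Galerkin error is $\|F^TA^{-1}F\|=2\gamma_0$.

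\subsection{The Field Problem}

Consider on $H_0({\rm curl},\Omega)$ the quadratic forms
\[
e(\phi)=\int_\Omega\sigma|\phi|^2\,{\rm d}\xi+\Bigl|R^{-1/2}\!\int_\Omega\chi^T\phi\,{\rm d}\xi\Bigr|^2,
\qquad k(\phi)=\int_\Omega\nu\,|\nabla\times\phi|^2\,{\rm d}\xi .
\]
Let $\mathcal X$ be the Hilbert space obtained by factoring out the null space of $e+k$ and completing. The forms define bounded operators $E,K\ge0$ on $\mathcal X$ with $E+K=I$. With $B^*\phi=R^{-1}\int_\Omega\chi^T\phi\,{\rm d}\xi$, the weak form of \eqref{eq:pde} is \eqref{eq:fem}. Its transfer function is $H(s)=R^{-1}-sB^*(sE+K)^{-1}B$ for $s\in i\R\setminus\{0\}$. We define $\eps_\ell$ as before and $d_\ell$ by \eqref{eq:width} with $\cV\subset\mathcal X$.

\begin{theorem}\label{th:pde}
For the field problem \eqref{eq:pde} and every $\ell\ge0$, we have $\eps_\ell=\frac12d_\ell^2$, and $\eps_\ell$ is attained by an RL model of order at most $\ell$.
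\end{theorem}

\begin{proof}
Since $BRB^*\le E$, we can write $B=E^{1/2}\Gamma$ with $\Gamma^*\Gamma\le R^{-1}$ and $\im\Gamma\perp\ker E$. The relation $\chi=\nabla\times\psi$ gives $BB^*\le cK$ for some $c$, so that also $\im\Gamma\perp\ker K$. Projection onto $(\ker E\oplus\ker K)^\perp$ commutes with $E$ and $K$ and does not increase $\|w\|$ in \eqref{eq:width}. We may therefore assume that $E$ and $K$ are injective. Then $\cA=KE^{-1}$ is positive, self-adjoint and injective, and
\[
H(s)=R^{-1}-\Gamma^*s(sI+\cA)^{-1}\Gamma .
\]
Because $K=I-E$, an admissible $v$ in \eqref{eq:width} takes values in $\im E^{1/2}$. Renaming $E^{1/2}v$ as $v$, we obtain
\[
d_\ell=\inf_{\cV}\ \sup_{\|u\|\le1}\ \inf_{v\in H^1_0(\cV)}\|\dot v+\cA v-\Gamma u\|,
\]
where $\cV$ ranges over the subspaces of the domain of $\cA$ with $\dim\cV\le\ell$. As in Lemma~\ref{lem:width}, the minimizing $v$ satisfies $\|\cA v\|\le\|\Gamma u\|$.

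For $\delta\in(0,1)$, let $\Gamma_\delta=\mathbf 1_{[\delta,1/\delta]}(\cA)\Gamma$, and obtain $\cA_\delta$ from $\cA$ by rounding its spectrum down to integer powers of $1+\delta$. Then $\Gamma_\delta\to\Gamma$ in norm as $\delta\to0$, and
\[
\|(\cA-\cA_\delta)v\|\le\delta\|\cA_\delta v\|\le\delta\|\cA v\| .
\]
Inserting the minimizer of each problem into the other shows that the widths of $(\cA,\Gamma)$ and $(\cA_\delta,\Gamma_\delta)$ differ by at most $\delta\|\Gamma\|+\|\Gamma-\Gamma_\delta\|$. Rounding $\theta$ changes $s/(s+\theta)$ by at most $\delta$ on $i\R$. Hence, the transfer functions converge uniformly, and the optimal errors converge too.

The range of $\Gamma_\delta$ lies in a finite-dimensional subspace that reduces $\cA_\delta$. Restriction to it changes neither the width nor the transfer function. Theorem~\ref{th:main} applies there with $(E,K,B)=(I,\cA_\delta,\Gamma_\delta)$. Letting $\delta\to0$ proves the identity and provides RL models whose errors tend to $\eps_\ell$. The compactness argument in the proof of Theorem~\ref{th:main} then gives an optimal one.
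\end{proof}

\section{Convex Model Reduction}

We return to \eqref{eq:fem} under assumption \eqref{eq:ass} and look for a low-rank solution of \eqref{eq:lmi} that can be computed. Let $\cL(Y)=AY+YA$. Its inverse $\cL^{-1}(S)=\int_0^\infty e^{-At}Se^{-At}\,{\rm d}t$ preserves the semidefinite order, and
\begin{equation}\label{eq:trace}
2\tr Y=\tr\bigl(A^{-1}\cL(Y)\bigr).
\end{equation}
Both Gramians of \eqref{eq:std} equal $P=\cL^{-1}(FF^T)$. Its eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ are the Hankel singular values, and we set $\lambda_j=0$ for $j>n$.

\begin{lemma}\label{lem:lower}
For every $\ell\ge0$, we have $\sum_{j>\ell}\lambda_j\le(\ell+m)\,\eps_\ell$.
\end{lemma}

\begin{proof}
Let $\gamma>\eps_\ell$. By Theorem~\ref{th:main}, there is $Z\ge0$ of rank at most $\ell$ with $S=\cL(Z)+2\gamma A-FF^T\ge0$. The quadratic form of $2\gamma A-S$ vanishes on $\ker Z\cap\ker F^T$. Hence, $2\gamma I-A^{-1/2}SA^{-1/2}$ has at most $\ell+m$ positive eigenvalues, and none exceeds $2\gamma$. If $\Pi$ is the associated spectral projector, then
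\[
\cL(P-Z)=2\gamma A-S\le2\gamma A^{1/2}\Pi A^{1/2}.
\]
Thus, $P\le Z+\Delta$ with $\Delta=2\gamma\cL^{-1}(A^{1/2}\Pi A^{1/2})\ge0$. By Weyl's inequality, $\lambda_{\ell+j}$ is at most the $j$-th largest eigenvalue of $\Delta$. By \eqref{eq:trace}, $\tr\Delta\le(\ell+m)\gamma$. It remains to sum over $j$ and let $\gamma\to\eps_\ell$.
\end{proof}

Balanced truncation with threshold $\gamma$ retains the range of the positive semidefinite matrix closest to $P-\gamma I$ in the Frobenius norm. We replace this norm by the energy norm $(\tr Y\cL(Y))^{1/2}$, which was used for Lyapunov equations in \cite{VV}. This leads to the strongly convex problem
\begin{equation}\label{eq:cvx}
\min_{Z\ge0}\ \tr(ZAZ)+\tr\bigl((2\gamma A-FF^T)Z\bigr).
\end{equation}
Its unique minimizer $Z_\gamma$ is characterized by
\begin{equation}\label{eq:kkt}
Z_\gamma\ge0,\qquad S:=\cL(Z_\gamma)+2\gamma A-FF^T\ge0,\qquad SZ_\gamma=0,
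\end{equation}
which is a semidefinite complementarity problem of the type studied in \cite{GS}. In particular, $Z_\gamma$ solves \eqref{eq:lmi}. The resulting method is given in Algorithm~\ref{alg}.

\begin{algorithm}[ht]
\caption{Convex model reduction for the linear MQS system}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $A$, $F$, $D$ as in \eqref{eq:std} and a tolerance $\gamma>0$.
\ENSURE an RL model $G(s)=\tilde D+\tilde B^T(s\tilde E+\tilde K)^{-1}\tilde B$ of order $r_\gamma=\rank Z_\gamma$.
\STATE Compute the minimizer $Z_\gamma$ of \eqref{eq:cvx}.
\STATE Factor $Z_\gamma=VV^T$ with $V$ of full column rank.
\STATE Set $\tilde E=V^TV+2\gamma I$, \ $\tilde K=V^TAV$, \ $\tilde B=V^TF$, \ $\tilde D=D+\gamma I$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:cvx}
Algorithm~\ref{alg} returns a model with $\|H-G\|_{\Hinf}\le\gamma$ and order
\begin{equation}\label{eq:rank}
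r_\gamma\le\sum_{j=1}^n\min\{1,\lambda_j/\gamma\}.
\end{equation}
If $\gamma\ge\eps_\ell$, then $r_\gamma\le2\ell+m$. If $\gamma\ge c\,\eps_\ell$ with $c>1$, then $r_\gamma\le\frac{c+1}{c-1}\,\ell$ for any number of ports.
\end{theorem}

\begin{proof}
The error bound is Lemma~\ref{lem:model}. Write $Z=Z_\gamma$ and $r=r_\gamma$. With $S$ as in \eqref{eq:kkt}, we have
\[
(Z+2\gamma I)A(Z+2\gamma I)=ZAZ+2\gamma(S+FF^T)\ge2\gamma S .
\]
Since $(Z+2\gamma I)^{-1}S=S/(2\gamma)$, this implies $S\le2\gamma A$. Moreover, $\rank S\le n-r$. By \eqref{eq:trace}, the matrix $\Delta=Z+\gamma I-P=\cL^{-1}(S)\ge0$ therefore satisfies $\tr\Delta\le\gamma(n-r)$. From $\gamma I-P\le\Delta$, we obtain
\[
\sum_{j=1}^n\max\{\gamma-\lambda_j,0\}\le\gamma(n-r),
\]
which is \eqref{eq:rank}. Together with Lemma~\ref{lem:lower}, it gives
\begin{equation}\label{eq:comp}
r\le\ell+(\ell+m)\,\eps_\ell/\gamma .
\end{equation}
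This proves the bound $2\ell+m$.

For the last statement, let the columns of $O$ be an orthonormal basis of $\im(F^TZ)$. There are at most $r$ of them. Replacing $F$ by $FO$ adds to $S$ the matrix $F(I-OO^T)F^T\ge0$, which annihilates $Z$. Thus, \eqref{eq:kkt} remains valid and the minimizer is unchanged. The replacement weakens \eqref{eq:lmi}, so it does not increase $\eps_\ell$. Hence, \eqref{eq:comp} holds with $r$ in place of $m$. For $\gamma\ge c\,\eps_\ell$, this yields $r\le\ell+(\ell+r)/c$, as claimed.
\end{proof}

If $0\le k\le\ell$ and $(\ell+1-k)\gamma>\sum_{j>k}\lambda_j$, then the right-hand side of \eqref{eq:rank} is less than $\ell+1$. Combining this with Lemma~\ref{lem:lower}, we obtain
\begin{equation}\label{eq:bounds}
\frac1{\ell+m}\sum_{j>\ell}\lambda_j\ \le\ \eps_\ell\ \le\ \min_{0\le k\le\ell}\ \frac1{\ell+1-k}\sum_{j>k}\lambda_j .
\end{equation}
The choice $k=\ell$ is Glover's bound \cite{Glo}. For scalar functions, an upper bound of the same shape, with an unspecified constant and without preservation of structure, follows from the work of Pekarskii \cite{Pek} and Peller's description of trace class Hankel operators \cite{Pel}.

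\section{Computational Aspects}

In this section, we discuss the solution of \eqref{eq:cvx} and show that the least order cannot be computed exactly in polynomial time unless ${\rm P}={\rm NP}$.

For rational $A$, $F$ and $\gamma$, strong convexity and the ellipsoid method \cite{GLS} give a symmetric matrix within distance $\delta$ of $Z_\gamma$, in time polynomial in the input length and $\log(1/\delta)$. Setting its eigenvalues below $2\delta$ to zero produces a positive semidefinite matrix of rank at most $r_\gamma$ within distance $3\delta$ of $Z_\gamma$. This matrix solves \eqref{eq:lmi} with tolerance $\gamma+3\delta\|A\|\|A^{-1}\|$. Thus, inexact computation preserves the order bounds and increases the tolerance by an arbitrarily small amount.

For large meshes, one can first apply balanced truncation as in \cite{KS} with a small error $\eta$. The result has the form \eqref{eq:std}, and its optimal errors differ from $\eps_\ell$ by at most $\eta$. For $\gamma\ge\eps_\ell+\eta$, Algorithm~\ref{alg} then yields order at most $2\ell+m$ and total error at most $\gamma+\eta$.

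Inequality \eqref{eq:lmi} also certifies the low-rank ADI iteration. Its iterates $Z\ge0$ satisfy $FF^T-\cL(Z)=R_kR_k^T$ with a known residual factor $R_k\in\R^{n\times m}$, see \cite{BKS}. They therefore solve \eqref{eq:lmi} for every $\gamma\ge\frac12\|R_k^TA^{-1}R_k\|$, and Lemma~\ref{lem:model} bounds the error of \eqref{eq:rom} without any Hankel singular values. Related residual bounds for Krylov methods were given in \cite{PWL}.

The following hardness proof uses singularity of a matrix over a box of parameters, as in \cite{PR}. It is also related to the decomposition problems in \cite{TVZ}. We do not claim that its instances arise from a mesh.

\begin{theorem}\label{th:hard}
Given a rational diagonal $A>0$, a rational matrix $F$, an integer $\ell$ and a rational $\gamma>0$, it is NP-hard to decide whether $\eps_\ell\le\gamma$. Here, the number of ports is part of the input.
\end{theorem}

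\begin{proof}
We reduce from the NP-complete question whether a simple graph with $k$ vertices has a cut of size at least $c\ge1$, see \cite{GJS}. Its Laplacian $L$ is positive semidefinite, so the maximum of $y^TLz$ over $y,z\in[-1,1]^k$ is four times the maximum cut. Write $(y,z)=(1,\dots,1)-2\theta$ with $\theta\in[0,1]^{2k}$, and put
\[
N(\theta)=\begin{bmatrix}4c-2&y^T\\ Lz&I_k\end{bmatrix}=N_0-J_1\Theta J_2^T,\qquad\Theta=\diag(\theta).
\]
Such integer matrices $N_0$, $J_1$, $J_2$ exist because each $\theta_i$ has a coefficient of rank at most one. We have $\det N(\theta)=4c-2-y^TLz$. If the cut exists, $N(\theta)$ is singular for some $\theta\in(0,1)^{2k}$. Otherwise, $\det N(\theta)\ge2$ on $[0,1]^{2k}$. Let
\[
P_0=\begin{bmatrix}I_{2k}&J_1^T&J_2^T\\ J_1&0&N_0\\ J_2&N_0^T&0\end{bmatrix}\in\R^{n\times n},\qquad n=4k+2 .
\]
Split the indices into $2k$ blocks of size one followed by two blocks of size $k+1$. Fix an integer $\beta\ge2+\|P_0\|$ of polynomial length, and set $\delta=\beta^{-2k-2}$ and $\alpha=8n\beta/\delta$. Let $A$ equal $\alpha^{2i}I$ on the $i$-th block, and take $\gamma=\beta\|A\|$ and $\ell=3k$. Then $\cL(P_0+\gamma I)\ge0$, and we factor this matrix as $FF^T$ with rational $F$. This takes polynomial time: use a rational $LDL^T$ decomposition, write each positive pivot as $p/q=pq/q^2$, and expand $pq$ into powers of two, each of which is a sum of at most two squares. With tolerance $\gamma+\tau$, inequality \eqref{eq:lmi} becomes
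\begin{equation}\label{eq:hard}
\cL(Z+\tau I-P_0)\ge0,\qquad Z\ge0 .
\end{equation}

Consider a block diagonal matrix $\Delta=\diag(\Delta_0,\Delta_1,\Delta_2)\ge0$, where $\Delta_0\in\R^{2k\times2k}$ is diagonal, and set $\Theta=(I+\Delta_0)^{-1}$. The Schur complement of $I+\Delta_0$ in $P_0+\Delta$ is
\[
\Sigma=\begin{bmatrix}\Delta_1-J_1\Theta J_1^T&N\\ N^T&\Delta_2-J_2\Theta J_2^T\end{bmatrix},\qquad N=N(\theta).
\]
If the cut exists, choose $\Delta_0$ so that $N$ is singular. Choose $\Delta_1,\Delta_2\ge0$ so that the diagonal blocks of $\Sigma$ are $(NN^T)^{1/2}$ and $(N^TN)^{1/2}$. Then $\Sigma\ge0$ and $\rank\Sigma=\rank N\le k$. Since $\cL(\Delta)=2A\Delta\ge0$, the matrix $Z=P_0+\Delta$ solves \eqref{eq:hard} with $\tau=0$ and has rank at most $3k$. Hence, $\eps_\ell\le\gamma$.

Now assume that the cut does not exist. We claim that, for $\Delta$ as above, $P_0+\Delta\ge0$ implies that $P_0+\Delta$ has at least $3k+1$ eigenvalues not less than $\delta$. Indeed, $\Sigma\ge0$ remains semidefinite when its off-diagonal blocks change sign, so that
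\[
\Sigma\ge2\begin{bmatrix}0&N\\ N^T&0\end{bmatrix}.
\]
As $\det N\ge2$ and $\|N\|\le\beta^2$, all $k+1$ singular values of $N$ exceed $\beta^{-2k}$. Thus, $\diag(I+\Delta_0,\Sigma)$ has at least $3k+1$ eigenvalues not less than $\beta^{-2k}$. It is congruent to $P_0+\Delta$ through a block triangular matrix which, like its inverse, has norm at most $\beta$. This proves the claim.

Suppose that nevertheless $\eps_\ell\le\gamma$. By Theorem~\ref{th:main}, \eqref{eq:hard} has a solution of rank at most $3k$ for every $\tau>0$. Put $Y=Z+\tau I-P_0$, and let $Y_d$ be its block diagonal part. The matrix with blocks $(\alpha^{2i}+\alpha^{2j})Y_{ij}$ is positive semidefinite. Therefore, $Y_d\ge0$ and
\[
|x_i^TY_{ij}x_j|\le\tfrac2\alpha\,(x_i^TY_{ii}x_i)^{1/2}(x_j^TY_{jj}x_j)^{1/2}\qquad\text{for }i\ne j .
\]
It follows that $(1-\eta)Y_d\le Y\le(1+\eta)Y_d$ with $\eta=2n/\alpha=\delta/(4\beta)$. For $\Delta=(1+\eta)Y_d$, we get $P_0+\Delta\ge Z+\tau I\ge0$ and
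\[
(1+\eta)(Z+\tau I)\ge(1-\eta)(P_0+\Delta)+2\eta P_0 .
\]
Comparing the $(3k+1)$-st largest eigenvalues gives $(1+\eta)\tau\ge(1-\eta)\delta-2\eta\beta\ge\delta/4$. This is false for small $\tau$, and hence $\eps_\ell>\gamma$.
\end{proof}

\section{Examples}

We close with two explicit systems of the form \eqref{eq:std}. In both, $D=0$ and $R^{-1}=F^TA^{-1}F$, so that \eqref{eq:ass} holds. Given distinct numbers $\lambda_j>0$ and nonzero rows $f_j^T$ of $F$, we set
\[
A_{ij}=\frac{f_i^Tf_j}{\lambda_i+\lambda_j}.
\]
This is the Gram matrix of the linearly independent functions $e^{-\lambda_jt}f_j$. Hence, $A>0$ and $P=\diag(\lambda_1,\dots,\lambda_n)$.

First, let $m=1$, $f_j=1$ and $1/n\le\lambda_j\le1/n+1/n^2$. Then \eqref{eq:bounds} gives
\[
\frac{1-\ell/n}{\ell+1}\le\eps_\ell\le\frac{1+1/n}{\ell+1}.
\]
Both bounds in \eqref{eq:bounds} are thus asymptotically exact as $n\to\infty$, whereas $\lambda_{\ell+1}\to0$. The error of balanced truncation is $2\sum_{j>\ell}\lambda_j\ge2(1-\ell/n)$, see \cite{LST}. For a tolerance $\gamma\le1$, balanced truncation therefore needs at least $n/2$ states, while Algorithm~\ref{alg} returns at most $2/\gamma$.

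The second example concerns the error formula $\|H-\tilde H\|_{\Hinf}=\|H(0)-\tilde H(0)\|$, stated in \cite{KS} for the balanced truncation $\tilde H$. It is correct for one port, which is the case of the experiments there, but it does not follow from the symmetric structure for two ports. Take $(\lambda_1,\lambda_2,\lambda_3)=(3,2,1)$, $f_1=(1,0)^T$, $f_2=f_3=(t,t)^T$ with $t>0$, and $\ell=1$. Then $\tilde H(s)=f_1f_1^T/(s+\frac16)$, and direct calculation gives
\[
H(0)-\tilde H(0)=\frac6{101}\begin{bmatrix}10&1\\1&91\end{bmatrix},\qquad
\lim_{t\to\infty}\bigl(H(it)-\tilde H(it)\bigr)=\begin{bmatrix}3&3\\3&3\end{bmatrix}.
\]
The first matrix has norm less than $5.5$, and the second has norm $6$. With several ports, the static error can thus underestimate the $\Hinf$-error. The certificate \eqref{eq:lmi} is valid for any number of ports and, by Theorem~\ref{th:main}, is available at order $\ell$ for every tolerance above $\eps_\ell$.

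\end{document}
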